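# Inadmissibility of invariant tests and estimators for the proportional covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K\ge2$ independent Wishart matrices of order $p\ge2$ with proportional covariance matrices, each having at least $p$ degrees of freedom. A test of homogeneity against proportional alternatives is shown to be inadmissible whenever its size lies strictly between 0 and 1 and its power is free of the common covariance matrix. Another test then has the same size and larger power at every alternative. This covers the Wald test, the likelihood ratio test and every other affine invariant test of such a size. For invariant tests, the improvement comes from standardizing the data by the Cholesky root of the pooled covariance matrix. The same standardization reduces the variance of every nonconstant affine invariant statistic with finite variance, without changing its mean. As an application, an explicit improvement of the Wald test is constructed.

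## 1 Introduction

Let $W_k=n_kS_k$, $k=1,\dots,K$, be independent with Wishart distributions $W_p(\Sigma_k,n_k)$, where
$$\Sigma_k=c_k\Sigma_1,\qquad c_1=1.$$
The positive coefficients $c_2,\dots,c_K$ and the positive definite matrix $\Sigma_1$ are unknown. **Throughout, $K\ge2$, $p\ge2$ and every $n_k\ge p$.** Put $n=\sum n_k$, $r_k=n_k/n$ and $m=np/2$. All tests and estimators are functions of $W=(W_1,\dots,W_K)$, and tests may be randomized.

Maximum likelihood estimation in this model was studied by Flury (1986) and Eriksen (1987). The latter proved uniqueness of the estimates and found the Bartlett adjustment for the likelihood ratio test of
$$H_0:\ c_2=\dots=c_K=1. \tag{1.1}$$
Kim (2021) obtained the asymptotic distribution of the estimators through the Cholesky root of $\Sigma_1$. He noted that the limit law of $\hat c$ does not involve $\Sigma_1$, and derived for (1.1) the Wald statistic
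$$T=m\Big\{\sum_k r_k\hat c_k^{-2}-\Big(\sum_k r_k\hat c_k^{-1}\Big)^2\Big\}. \tag{1.2}$$

A Cholesky root depends on the order of the variables, but $\hat c$ and $T$ do not. They are *affine invariant*, that is, unchanged when each $W_k$ is replaced by $gW_kg^\top$ with $g$ nonsingular. Their exact distributions are therefore free of $\Sigma_1$. We ask whether anything is lost in discarding the Cholesky root, and whether a procedure whose performance is free of $\Sigma_1$ can be admissible at all.

The closest earlier result is an example of Stein (Lehmann and Romano, 2005, Section 6.7; for the background see Eaton and George, 2021). With $K=p=2$ and $n_1=n_2=1$, every invariant test has constant power, and a test based on one coordinate does better. That argument needs samples so small that invariance leaves no information.

For nonsingular samples, Kiefer and Schwartz (1965) proved that many classical invariant tests are admissible. These include tests of equality of covariance matrices against unrestricted alternatives. Marden (1981) and Cohen and Marden (1988) found complete classes within the invariant tests for several covariance problems. James and Stein (1961) used the triangular group to improve on multiples of a sample covariance matrix. We know of no earlier result showing, for nonsingular samples, that all nontrivial invariant tests of (1.1) are inadmissible.

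Say that a test $\psi$ *strictly dominates* $\varphi$ if their rejection probabilities agree at every point of $H_0$ and that of $\psi$ is larger at every proportional alternative. We proceed as follows.

- Section 2 gives the exact law of the matrices standardized by the pooled Cholesky root.
- Section 3 shows that every affine invariant test with size in $(0,1)$ is strictly dominated by a function of these matrices.
- Section 4 shows that every test with size in $(0,1)$ and power free of $\Sigma_1$ is strictly dominated.
- Section 5 proves corresponding results for nonconstant estimators with finite mean squared error.
- Section 6 constructs an improvement of the test based on (1.2).

The theorems do not quantify the improvement, and singular $S_k$ are not treated.

## 2 The distribution of the matrices standardized by the Cholesky root

For a $K$-tuple $H$ of symmetric matrices and $x\in\mathbb R^K$, write $H(x)=\sum x_kH_k$. Write $x\otimes M=(x_1M,\dots,x_KM)$, and understand $gHg^\top$ componentwise. Let $e_k$ be the unit vectors of $\mathbb R^K$ and $\mathbf 1=\sum e_k$.

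Let $\mathcal W$ be the set of $K$-tuples of positive definite matrices, and let $\mathcal U=\{U\in\mathcal W:U(\mathbf 1)=I\}$. Directions $H$ in $\mathcal U$ satisfy $H(\mathbf 1)=0$. Points of $\mathcal U$ of the form $a\otimes I$ will be called *scalar*.

Let $L$ be the lower triangular Cholesky root of $W(\mathbf 1)$, and define
$$U=L^{-1}WL^{-\top}\in\mathcal U .$$
The map $W\mapsto(L,U)$ is a diffeomorphism. The statistic $U$ is scalar exactly when the $S_k$ are proportional.

We replace $c$ by $t$, where $t_k=c_k^{-1}/\sum_jr_jc_j^{-1}$. Then $t$ ranges over the points with positive coordinates in the compact simplex
$$\Theta=\Big\{t\in[0,\infty)^K:\ \sum r_kt_k=1\Big\},$$
and $H_0$ becomes $t=\mathbf 1$. Expectation under $H_0$ is denoted by $E_0$.

Put $d_i=n+p+1-2i$, $D=\operatorname{diag}(d_1,\dots,d_p)$ and $J=\operatorname{diag}(1,-1,0,\dots,0)$. Then $\operatorname{tr}D=2m$ and $\operatorname{tr}DJ=2$. For a positive definite $M$ with Cholesky root $A=(a_{ij})$ and leading principal submatrices $M_{[i]}$, let
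$$q(M)=\prod_{i=1}^p a_{ii}^{-d_i}=|M|^{-(n-p+1)/2}\prod_{i=1}^{p-1}|M_{[i]}|^{-1}. \tag{2.1}$$
The second form shows that $q$ is real analytic and that $\log q$, and hence $q$, has a positive definite Hessian. The first form gives, for lower triangular $\Gamma$ with positive diagonal and for $x>0$,
$$q(\Gamma M\Gamma^\top)=q(\Gamma\Gamma^\top)q(M),\qquad q'(xI)[N]=-\tfrac12x^{-m-1}\operatorname{tr}DN. \tag{2.2}$$

The first lemma is a standard Jacobian calculation. Its null case is the matrix Dirichlet law of Olkin and Rubin (1964).

**Lemma 2.1.** *The law of $U$ is free of $\Sigma_1$. Its density is $f_0(U)\,w(t)\,q(U(t))$, where $f_0(U)\propto\prod|U_k|^{(n_k-p-1)/2}$ is the null density and $w(t)=\prod t_k^{n_kp/2}$.*

**Proof of Lemma 2.1.** The statistic $U$ is unchanged by $W\mapsto\Gamma W\Gamma^\top$, so we may take $\Sigma_k=t_k^{-1}I$. The Jacobian of $(L,U)\mapsto W$ is $2^p|L|^{(p+1)(K-1)}\prod l_{ii}^{p+1-i}$. Hence $(L,U)$ has density proportional to
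$$f_0(U)\,w(t)\prod_i l_{ii}^{\,n-i}\exp\{-\tfrac12\operatorname{tr}LU(t)L^\top\},$$
with a constant free of $t$. Write $U(t)=AA^\top$. The map $L\mapsto LA$ has Jacobian $\prod a_{ii}^{p+1-i}$, so integration over $L$ leaves a constant times $\prod a_{ii}^{-(n-i)-(p+1-i)}=q(U(t))$. ∎

Define the linear map $\lambda$ by $\lambda_k(H)=\operatorname{tr}(DH_k)/2m$. For $U\in\mathcal U$, the $\lambda_k(U)$ are positive and sum to one. Moreover
$$\lambda(y\otimes I)=y=\lambda(m\,y\otimes J). \tag{2.3}$$

**Lemma 2.2.** *If all $t_k>0$, then $q(U(t))\le\sum_k\lambda_k(U)\,t_k^{-m}$.*

**Proof of Lemma 2.2.** The matrix
$$\sum_k\begin{pmatrix}t_kU_k&U_k\\U_k&t_k^{-1}U_k\end{pmatrix}$$
is positive semidefinite. Its Schur complement gives $U(t)^{-1}\preceq\sum t_k^{-1}U_k$. If $U(t)=AA^\top$, then $a_{ii}^{-2}\le(U(t)^{-1})_{ii}$. The arithmetic–geometric mean inequality now yields
$$q(U(t))\le\Big(\sum_i\frac{d_i}{2m}a_{ii}^{-2}\Big)^m\le\Big(\sum_k\lambda_k(U)t_k^{-1}\Big)^m .$$
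Convexity of $x^m$ completes the proof. ∎

To treat near and distant alternatives together, write $t=\mathbf 1+sv$, with $(s,v)$ in the compact set
$$\Xi=\Big\{(s,v):\ s\ge0,\ |v|=1,\ \sum r_kv_k=0,\ \mathbf 1+sv\in\Theta\Big\}.$$
Such a $v$ is never a multiple of $\mathbf 1$. Taylor's formula gives
$$q(U(t))=1-ms\,v\cdot\lambda(U)+s^2R_{s,v}(U), \tag{2.4}$$
where
$$R_{s,v}(U)=\int_0^1(1-x)\,q''(I+xsU(v))[U(v),U(v)]\,dx\ \ge0 .$$
This function and all its derivatives in $U$ are continuous on $\Xi\times\mathcal U$.

**Lemma 2.3.** *For $(s,v)\in\Xi$ the following hold.*

(i) *$R_{s,v}''(U)[H,H]=q''(U(t))[H(v),H(v)]$. In particular, $R_{s,v}$ is convex.*

(ii) *If $Z$ is scalar and $\lambda(H)=0$, then $R_{s,v}'(Z)[H]=0$.*

(iii) *The limits $R^{(k)}_{s,v}=\lim_{a\to e_k}R_{s,v}(a\otimes I)$ exist in $[0,\infty]$, and $R_{s,v}(U)\le\sum_k\lambda_k(U)R^{(k)}_{s,v}$.*

**Proof of Lemma 2.3.** Let $s>0$. Parts (i) and (ii) follow by differentiating (2.4) and using (2.2). Also
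$$R^{(k)}_{s,v}=s^{-2}\{(1+sv_k)^{-m}-1+msv_k\}.$$
Thus (iii) is Lemma 2.2 when all $t_k>0$, and is trivial otherwise. At $s=0$ we have $R^{(k)}_{0,v}=m(m+1)v_k^2/2$, and all three statements follow by letting $s\downarrow0$. ∎

## 3 Affine invariant tests

We first describe the tests that cannot be improved within the functions of $U$. The lemma is a complete class result of the type of Brown and Marden (1989). A direct proof is given because strict domination is needed.

**Lemma 3.1.** *Let $\varphi(U)$ have size in $(0,1)$, and suppose that no test depending only on $U$ strictly dominates it. Then there are $b\in\mathbb R^K$ and a finite measure $\mu\ge0$ on $\Xi$ such that the smooth convex function*
$$F(U)=b\cdot\lambda(U)+\int R_{s,v}(U)\,d\mu(s,v)$$
*has a null zero set, and $\varphi$ is almost everywhere the indicator of $\{F>0\}$.*

**Proof of Lemma 3.1.** Let $\mathcal H$ be the convex cone of bounded measurable functions $h$, with compact support in $\mathcal U$, such that $0\le\varphi+\varepsilon h\le1$ for some $\varepsilon>0$. Put
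$$\Lambda h=E_0[h\lambda]\in\mathbb R^K,\qquad (Rh)(s,v)=E_0[hR_{s,v}].$$
Since $\sum\lambda_k=1$, Lemma 2.1 and (2.4) show that
$$\Lambda h=0\quad\text{implies}\quad E_th=w(t)\,s^2(Rh)(s,v). \tag{3.1}$$
By assumption, therefore, no $h\in\mathcal H$ has both $\Lambda h=0$ and $Rh>0$ on $\Xi$.

We claim that some $(b,\mu)\ne0$ with $\mu\ge0$ satisfies
$$b\cdot\Lambda h+\int Rh\,d\mu\le0\qquad(h\in\mathcal H). \tag{3.2}$$
If the convex cone $\Lambda\mathcal H$ is not all of $\mathbb R^K$, it lies in a half-space, and we take $\mu=0$. Otherwise consider the convex set
$$\{(\Lambda h,f):\ h\in\mathcal H,\ f<Rh\text{ on }\Xi\}\subset\mathbb R^K\times C(\Xi),$$
which omits the origin. Take nonnegative combinations of $2K$ functions with $\Lambda h=\pm e_k$. This shows that the set contains $\{\sum|x_k|<1\}\times\{f<-\beta\}$ for some $\beta$, so it has interior points.

By the Hahn–Banach theorem, a nonzero functional $(b,\mu)$ is nonpositive on this set. Since $f$ may be decreased freely, $\mu\ge0$. Letting $f\uparrow Rh$ gives (3.2).

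Apply (3.2) to $(1-\varphi)1_B$ and $-\varphi1_B$ for compact sets $B$. It follows that, almost everywhere, $F\le0$ on $\{\varphi<1\}$ and $F\ge0$ on $\{\varphi>0\}$.

The function $F$ does not vanish identically on any nonempty open set. If $\mu=0$, it is affine and $F(a\otimes I)=b\cdot a$ with $b\neq0$. If $\mu\ne0$, put
$$H_j=(e_j-e_1)\otimes J\qquad(j=2,\dots,K). \tag{3.3}$$
Lemma 2.3(i) then gives $\sum_jF''(U)[H_j,H_j]>0$ everywhere.

The convex set $\{F\le0\}$ has positive measure, so it has interior points. Hence $\{F<0\}$ is nonempty. By convexity, $\{F=0\}$ lies in the boundary of this convex set and is null. ∎

**Theorem 3.1.** *Every affine invariant test of (1.1) with size in $(0,1)$ is strictly dominated by a test that depends only on $U$.*

**Proof of Theorem 3.1.** An affine invariant test satisfies $\varphi(W)=\varphi(U)=\varphi(OUO^\top)$ for every orthogonal $O$. Suppose that the conclusion fails. Take $F$ from Lemma 3.1 and put $C=\{F<0\}$.

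The open convex sets $C$ and $OCO^\top$ agree almost everywhere, so they are equal. Averaging a point of $C$ over the orthogonal group shows that $C$ contains a scalar point $Z^0$. There are two cases.

*Case 1: some scalar point lies outside $C$.* Then $F(Z)=0$ at some scalar $Z$. Write $Z^0-Z=y\otimes I$ and put $H=m\,y\otimes J$. By (2.3), Lemma 2.3(ii) and convexity,
$$F'(Z)[H]=F'(Z)[y\otimes I]\le F(Z^0)<0 .$$
For small $\varepsilon>0$, therefore, $Z+\varepsilon H\in C$ and $Z-\varepsilon H\notin C$. But interchanging the first two variables carries one of these points to the other. This contradicts the invariance of $C$.

*Case 2: every scalar point lies in $C$.* Letting $a\to e_k$ in $F(a\otimes I)<0$, Fatou's lemma gives
$$b_k+\int R^{(k)}_{s,v}\,d\mu\le0\qquad(1\le k\le K).$$
By Lemma 2.3(iii), $F\le0$ throughout $\mathcal U$. The test then has size zero, again a contradiction. ∎

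The condition $p\ge2$ cannot be dropped. When $p=1$ and $K=2$, the uniformly most powerful unbiased $F$ test is invariant and admissible.

## 4 Tests whose power is free of $\Sigma_1$

The improvement in Theorem 3.1 still has power free of $\Sigma_1$. We now show that it is inadmissible in turn. The next lemma uses the convexity idea of Birnbaum (1955) and Matthes and Truax (1967).

**Lemma 4.1.** *If $0<\varphi<1$ on a subset of $\mathcal W$ of positive measure, then $\varphi$ is strictly dominated.*

**Proof of Lemma 4.1.** Choose $\eta>0$ and a compact set $B_0\subset\mathcal W$ of positive measure on which $\eta\le\varphi\le1-\eta$. Put $V_j=\varepsilon(e_j-e_1)\otimes I$. Translation is continuous in $L^1$, so for small $\varepsilon>0$ there is a set $B\subset B_0$ of positive measure with all $B\pm V_j\subset B_0$.

Let $\rho(W)=\prod|W_k|^{(n_k-p-1)/2}$, and define the bounded function
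$$h=\rho^{-1}\sum_{j=2}^K\big(1_{B+V_j}+1_{B-V_j}-2\cdot1_B\big).$$
The density of $W$ is proportional to $\rho(W)\exp\{-\frac12\sum c_k^{-1}\operatorname{tr}\Sigma_1^{-1}W_k\}$. Hence
$$Eh=2E[\rho^{-1}1_B]\sum_{j=2}^K\Big[\cosh\Big\{\frac\varepsilon2(c_j^{-1}-1)\operatorname{tr}\Sigma_1^{-1}\Big\}-1\Big].$$
This is zero under $H_0$ and positive at every alternative. Adding a small positive multiple of $h$ to $\varphi$ gives the required test. ∎

**Theorem 4.1.** *Let $\varphi$ be a test of (1.1) with size in $(0,1)$ whose power function does not depend on $\Sigma_1$. Then $\varphi$ is strictly dominated by a nonrandomized admissible test.*

**Proof of Theorem 4.1.** For nonsingular $g$, the test $\varphi_g(W)=\varphi(gWg^\top)$ has the same power function as $\varphi$. Suppose that $\varphi_g\ne\varphi$ on a set of positive measure for some $g$. Then Lemma 4.1 applies to $(\varphi+\varphi_g)/2$, which also has that power function.

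Otherwise $\varphi$ equals an affine invariant test almost everywhere (Lehmann and Romano, 2005, Theorem 6.5.1), and Theorem 3.1 applies. In either case some $\psi_0$ strictly dominates $\varphi$.

Consider the tests whose power equals that of $\psi_0$ on $H_0$ and is no smaller elsewhere. They form a weak\* compact set. Choose in it a test $\psi$ maximizing the average power under a prior that charges each point of a countable dense set of alternatives.

Power functions are continuous, and null points are limits of alternatives. Hence any test at least as good as $\psi$ belongs to the same set and has the same power function as $\psi$. Thus $\psi$ is admissible. By Lemma 4.1 it is nonrandomized. ∎

So the power of every admissible test with size in $(0,1)$ depends on $\Sigma_1$. Since domination is strict at every alternative, $\varphi$ remains inadmissible against one-sided or otherwise restricted proportional alternatives. Rescaling the $W_k$ gives the same conclusions for any specified value of $c$.

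## 5 Estimators of the $c_k$

For $x,y\in\mathbb R^K$ and symmetric $M,N$, consider the constant coefficient operator on $\mathcal W$
$$\Box=\partial_{x\otimes M}\partial_{y\otimes N}-\partial_{x\otimes N}\partial_{y\otimes M}. \tag{5.1}$$
Operators of this type go back to John (1938). Since $W(t)$ is linear in $W$ and $q''$ is symmetric, $\Box\,q(W(t))=0$ for every $t\in\Theta$. We use this to build unbiased estimators of zero, following the differential operator method of Wijsman (1958); see also Kagan and Palamodov (1967).

We shall need Holmgren's theorem in the following form (Hörmander, 1983, Theorem 8.6.5). Let a distribution solve a linear differential equation with real analytic coefficients. If a smooth function $\Phi$ attains its minimum over the support at a point where $d\Phi\neq0$, then the principal symbol vanishes at $d\Phi$ at that point.

**Lemma 5.1.** *Let $\nu$ be a probability measure on $\Theta$, and put $G(W)=\int q(W(t))\,d\nu(t)$. Let $\delta$ be locally integrable and affine invariant. If $\Box(\delta G)=0$ in the sense of distributions for all operators (5.1), then $\delta$ is almost everywhere constant.*

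**Proof of Lemma 5.1.** For orthogonal $O$, put $G_O(W)=G(OWO^\top)$. These functions are positive and real analytic. The family (5.1) is preserved by orthogonal conjugation, so $\Box G_O=0$ and $\Box(\delta G_O)=0$.

For linear forms $\eta,\xi$, write
$$[\eta,\xi]=\eta(x\otimes M)\xi(y\otimes N)+\eta(y\otimes N)\xi(x\otimes M)-\eta(x\otimes N)\xi(y\otimes M)-\eta(y\otimes M)\xi(x\otimes N).$$
The product rule gives $\Box\delta+[d\log G_O,d\delta]=0$. With $\eta_O=d\log(G_O/G)$, we therefore have
$$\Box\delta+[d\log G,d\delta]=0,\qquad[\eta_O,d\delta]=0 \tag{5.2}$$
for all $x,y,M,N$ and $O$.

Identify tuples with linear forms by the trace inner product. The following fact will be used twice.

(∗) If one of $\eta,\xi$ equals $\tau\otimes\Omega\ne0$ and all the brackets $[\eta,\xi]$ vanish, then the other annihilates $y\otimes N$ whenever $y\cdot\tau=0$ and $\operatorname{tr}\Omega N=0$.

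Indeed, for such $y$ and $N$, only one term of the bracket remains, and $x,M$ can be chosen to make its other factor nonzero.

*Step 1: $\delta$ is constant near the scalar points.* At $Z=a\otimes I$, (2.2) gives
$$\eta_O=\tfrac12\,\bar t\otimes(D-O^\top DO),\qquad \bar t=\frac{\int t\,(a\cdot t)^{-m-1}d\nu}{\int(a\cdot t)^{-m}d\nu},$$
and $a\cdot\bar t=1$. Rotations of the first two coordinates through $\pi/2$ and $\pi/4$ give linearly independent matrices $D-O^\top DO$. Their orthogonal complements together span the symmetric matrices. By (∗), a form $\xi$ with all $[\eta_O,\xi]=0$ at $Z$ annihilates $y\otimes N$ for every $y\perp\bar t$ and every $N$.

By invariance, $\delta$ is also annihilated by the vector fields $W\mapsto NW+WN$, which equal $2a\otimes N$ at $Z$. Since $a\cdot\bar t\neq0$, smooth vector fields annihilating $\delta$ span the whole tangent space of $\mathcal W$ at $Z$, and hence near $Z$. So $\delta$ is almost everywhere constant near $Z$.

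The scalar points form a connected set. After subtracting a constant, which preserves (5.2), we may assume that $\delta$ vanishes near all of them.

*Step 2: an extreme point of the support.* Suppose that the support of $\delta$ is nonempty. It is closed in $\mathcal W$ and affine invariant. The invariant function
$$\Phi(W)=\log|W(\mathbf 1)|-\sum r_k\log|W_k|$$
has compact sublevel sets in $\mathcal U$. It therefore attains its minimum over the support at some $U\in\mathcal U$, which is not scalar by Step 1. The form $\xi=d\Phi(U)$ has components $I-r_kU_k^{-1}$ and is nonzero.

Holmgren's theorem applied to (5.2) gives $[\xi,\xi]=0$ and $[\eta_O,\xi]=0$ at $U$. The first condition says that all $2\times2$ minors of the bilinear form $(x,M)\mapsto\xi(x\otimes M)$ vanish. Hence $\xi=\tau\otimes\Omega$, and
$$U_k=r_k(I-\tau_k\Omega)^{-1}.$$

Each eigenvalue $\omega$ of $\Omega$ solves $\sum r_k/(1-\tau_k\omega)=1$ in the interval where all denominators are positive. The left side is strictly convex there, and $0$ is a solution. Since $U$ is not scalar, $\Omega$ has exactly two distinct eigenvalues, $0$ and some $\omega\ne0$. Let $u$ and $z$ be corresponding unit eigenvectors.

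Put $a_k=r_k/(1-\tau_k\omega)$ and $X=uz^\top$. Since $\sum a_k=1=\sum a_k(1-\tau_k\omega)$, we have $a\cdot\tau=0$. Moreover
$$XU+UX^\top=a\otimes(X+X^\top),\qquad\operatorname{tr}\Omega(X+X^\top)=0 .$$
By (∗), every $\eta_O$ annihilates $XU+UX^\top$ at $U$.

*Step 3: a contradiction.* Put $\Psi(g)=G(gUg^\top)$. Step 2 says that the derivative of $\log\Psi(Oe^{sX})$ at $s=0$ is a number $\beta$ independent of $O$.

Every nonsingular $g$ is a product $\Gamma O$, and $\Psi(\Gamma g)=q(\Gamma\Gamma^\top)\Psi(g)$ by (2.2). The same derivative is therefore $\beta$ at every $g$, so that
$$\Psi(ge^{sX})=e^{\beta s}\Psi(g)\qquad\text{for all }g\text{ and }s.$$

First choose $O$ so that the only nonzero entry of $OXO^\top$ is in position $(2,1)$. Then $Oe^{sX}O^\top$ is lower triangular with unit diagonal, which forces $\beta=0$.

Next choose $O$ so that this entry is in position $(1,2)$. As $s\to\infty$, the first leading minor of $Oe^{sX}U(t)e^{sX^\top}O^\top$ tends to infinity uniformly in $t\in\Theta$. The other leading minors do not change. By (2.1), $\Psi(Oe^{sX})\to0$, although it is a positive constant. Hence the support of $\delta$ is empty. ∎

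**Theorem 5.1.** *Let $\delta$ be a real affine invariant statistic that has finite variance at every parameter point and is not almost surely constant. There is a smooth function $h$, with compact support in $\mathcal U$, such that $\delta-h(U)$ has the same mean as $\delta$ and strictly smaller variance at every parameter point.*

**Proof of Theorem 5.1.** Let $\zeta$ be smooth with compact support in $\mathcal W$. Integrate $q(W(\mathbf 1))\,\Box\zeta(W)\,dW$ over $L$ in the coordinates $(L,U)$, and divide by $f_0(U)$. The result is a smooth function $h$ with compact support in $\mathcal U$.

By (2.2), $q(W(t))=q(W(\mathbf 1))\,q(U(t))$. Hence, for every locally integrable function $\phi$ of $U$,
$$E_0[\phi\,h\,q(U(t))]=\int\phi\;q(W(t))\,\Box\zeta\,dW\qquad(t\in\Theta). \tag{5.3}$$
Taking $\phi=1$ and integrating by parts shows that $E_th=0$ at every parameter point.

Let $h$ range over the linear span of all these functions. Then the functions $t\mapsto E_0[\delta h\,q(U(t))]$ form a subspace of $C(\Theta)$. If this subspace contained no strictly positive function, the Hahn–Banach theorem would provide a probability measure $\nu$ annihilating it. By (5.3) and Lemma 5.1, $\delta$ would then be constant.

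So some $h$ makes this function positive on $\Theta$. Now
$$E_t(\delta-\varepsilon h)^2=E_t\delta^2-\varepsilon w(t)\big\{2E_0[\delta h\,q(U(t))]-\varepsilon E_0[h^2q(U(t))]\big\}.$$
Since $\Theta$ is compact, one small $\varepsilon>0$ makes the expression in braces positive for all $t$. Replace $h$ by $\varepsilon h$. ∎

The likelihood equations give $\hat c_k=\operatorname{tr}(\hat\Sigma_1^{-1}S_k)/\operatorname{tr}(\hat\Sigma_1^{-1}S_1)$, which lies between the extreme eigenvalues of $S_1^{-1}S_k$. Thus, for $k\ge2$, Theorem 5.1 always applies to $\log\hat c_k$. It applies to $\hat c_k$ when $n_1>p+3$.

The last result of this section uses averaging over a group, as Takemura (1984) did for covariance estimation.

**Theorem 5.2.** *Let $\delta$ be an estimator of a real function of $c$ that is not almost surely constant. If its mean squared error is finite and free of $\Sigma_1$, then another estimator has strictly smaller mean squared error at every parameter point.*

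**Proof of Theorem 5.2.** Each $\delta_g(W)=\delta(gWg^\top)$ has the same risk as $\delta$. If some $\delta_g$ differs from $\delta$ on a set of positive measure, then $(\delta+\delta_g)/2$ is strictly better everywhere, by strict convexity of the loss. Otherwise $\delta$ is almost everywhere equal to an invariant statistic, and Theorem 5.1 applies. ∎

## 6 The Wald test for homogeneity of covariance matrices

Let $\varphi$ reject (1.1) when $T>\kappa$, where $T$ is given by (1.2) and $\kappa>0$. For this test the improvement in Theorem 3.1 can be written down.

At a scalar point $a\otimes I$, we have $\hat c_k=a_kr_1/(a_1r_k)$. The observed information there equals the nonsingular expected information. By the implicit function theorem and uniqueness of the solution of the likelihood equations (Eriksen, 1987), $T$ is smooth nearby.

The statistic $T$ is a positive definite quadratic form in $\hat c_k^{-1}-1$, $k\ge2$. We can therefore choose a scalar point $Z=a\otimes I$ and a vector $y$ with $\sum y_k=0$ such that
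$$T(Z)=\kappa,\qquad T'(Z)[y\otimes I]=1 .$$
Put $N=y\otimes(I-mJ)$. With the $H_j$ of (3.3), define
$$Z_0=Z+\varepsilon^{3/2}N,\qquad Z_j^\pm=Z\pm\varepsilon H_j-\varepsilon^{3/2}N .$$
For a ball $B$ about the origin in the space of directions, let
$$h=f_0^{-1}\sum_{j=2}^K\big(1_{Z_j^++B}+1_{Z_j^-+B}-2\cdot1_{Z_0+B}\big).$$

**Theorem 6.1.** *If $\varepsilon>0$ is small enough, and then $B$ is small enough, $\varphi+h/\sup|h|$ is a test that strictly dominates $\varphi$.*

**Proof of Theorem 6.1.** Interchanging the first two variables shows that $T'(Z)[x\otimes J]=0$ for every direction $x\otimes J$. Hence
$$T(Z_0)=\kappa+\varepsilon^{3/2}+O(\varepsilon^2),\qquad T(Z_j^\pm)=\kappa-\varepsilon^{3/2}+O(\varepsilon^2).$$
For small $\varepsilon$ and $B$, it follows that $h\le0$ where $\varphi=1$ and $h\ge0$ where $\varphi=0$. So $\varphi+h/\sup|h|$ is a test.

By (2.3), $\lambda(N)=0$, and therefore $\Lambda h=0$. Lemma 2.3(i) and (ii) give, uniformly on $\Xi$,
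$$\sum_j\{R_{s,v}(Z_j^+)+R_{s,v}(Z_j^-)-2R_{s,v}(Z_0)\}=\varepsilon^2\,q''((a\cdot t)I)[J,J]\sum_j(v_j-v_1)^2+O(\varepsilon^3).$$
The coefficient of $\varepsilon^2$ has a positive minimum on $\Xi$. Fixing $\varepsilon$ and shrinking $B$ thus makes $Rh>0$ on $\Xi$. The result follows from (3.1). ∎

It remains to explain why the loss does not appear in the first-order theory. At $H_0$, the score of $U$ in a direction $v$ is $-\frac12\operatorname{tr}DU(v)$. Averaging over the orthogonal group gives the score of the maximal affine invariant, $-\frac n2\operatorname{tr}U(v)$.

Under $H_0$, $U(v)$ is distributed as the leading $p\times p$ block of $Q^\top VQ$. Here $Q$ is uniform on the orthogonal group of order $n$, and $V=\operatorname{diag}(v_1I_{n_1},\dots,v_KI_{n_K})$ has trace zero. This group acts irreducibly on the traceless symmetric matrices, a space of dimension $(n-1)(n+2)/2$. Hence, for symmetric $M$ of order $p$,
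$$\operatorname{Var}_0\{\operatorname{tr}MU(v)\}=\frac{2\operatorname{tr}V^2}{(n-1)(n+2)}\Big\{\operatorname{tr}M^2-\frac{(\operatorname{tr}M)^2}{n}\Big\}.$$
Since $\operatorname{tr}D^2=pn^2+p(p^2-1)/3$, the Fisher information in $U$ at $H_0$ is that in the maximal affine invariant multiplied by
$$1+\frac{p^2-1}{3n(n-p)}.$$
For fixed $p$ this factor is $1+O(n^{-2})$, in agreement with the asymptotic efficiency of $\hat c$. For $K=2$ and $n_1=n_2=p$, it increases from $9/8$ at $p=2$ towards $7/6$. The factor measures local information, and is not a lower bound on the gains in the theorems above.
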